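# Error Bounds for Sparse Classifiers: A Proof by Tangent Planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the estimation error bound of Dedieu, Hazimeh and Mazumder for $\ell_0$-constrained classification with a convex Lipschitz loss. Existing arguments for bounds of this kind control the difference between the empirical and population risks uniformly, using a fine net or the theory of empirical processes. We avoid this step. We cover a sphere around the target by coarse cubes, and on each cube we bound the empirical risk from below by its tangent plane at the point of smallest *population* risk. Such a plane only needs to be checked at the vertices of the cube. Hoeffding's inequality and a union bound then give the theorem under its original assumptions, with the same dependence on every parameter.

**Keywords:** sparse classification, $\ell_0$ constraint, estimation error, convexity

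## 1. Introduction

We study how accurately a sparse linear classifier can be estimated from i.i.d. observations $(\mathbf x_i,y_i)\in\mathbb R^p\times\{-1,+1\}$, $i=1,\dots,n$. For a loss $f$, such as the hinge or logistic loss, the empirical and population risks are

$$
g(\boldsymbol\beta)=\frac1n\sum_{i=1}^n f(\langle \mathbf x_i,\boldsymbol\beta\rangle;y_i),
\qquad
\mathcal L(\boldsymbol\beta)=\mathbb E f(\langle \mathbf x,\boldsymbol\beta\rangle;y).
$$

Let $\boldsymbol\beta^*$ minimize $\mathcal L$, and write $k=\|\boldsymbol\beta^*\|_0$ and $R=\|\boldsymbol\beta^*\|_2$. Dedieu, Hazimeh and Mazumder (2021) take $R\ge1$ and analyze the best-subset estimator

$$
\hat{\boldsymbol\beta}\in\operatorname{argmin}\big\{g(\boldsymbol\beta):\ \|\boldsymbol\beta\|_0\le k,\ \|\boldsymbol\beta\|_2\le 2R\big\}. \tag{1}
$$

Their main statistical theorem (Section 4.2 of their paper) bounds $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2^2$ at the rate $(k\log(Rp/k)+\log(1/\delta))/n$, with probability at least $1-\delta$. Our aim is a simpler proof of this theorem, which is restated as Theorem 1 below.

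At any fixed point far from $\boldsymbol\beta^*$, it is easy to see that $g$ exceeds $g(\boldsymbol\beta^*)$ with high probability. The difficulty is to obtain this at all such sparse points at once. We show that convexity reduces the question to finitely many scalar averages, with no approximation error.

**Related Work and Contributions:** We first describe the existing ways of handling this difficulty, and then the ideas that our proof borrows.

**Uniform Deviation Bounds:** The original proof applies Hoeffding's inequality on a fine net and extends the estimate off the net by Lipschitz continuity. It then derives a restricted strong convexity inequality and solves it for the error. The mesh depends on $n$, and the resulting logarithm is absorbed by side conditions on $n,p,k$. Dedieu (2019) also uses restricted strong convexity, for the $\ell_1$, Slope and group penalties.

The shortest alternative we know is the standard empirical process argument. It localizes by convexity, symmetrizes, removes the loss by the contraction principle, bounds the remaining linear process, and applies a concentration inequality for suprema. Versions of it appear in van de Geer (2008) and Bühlmann and van de Geer (2011); van der Laan (2026) gives a recent general account. Chinot, Lecué and Lerasle (2018) treat convex Lipschitz losses under a local curvature condition, and Chen and Lee (2020) treat $\ell_0$-based estimators using Bousquet's inequality. Zekhnini, Escande and Iutzeler (2026) use chaining and peeling for nonconvex risks. All of these rely on theorems about suprema of random processes, none of which is needed here.

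**Convexity Arguments:** Locating a minimizer by examining a convex function on a sphere is classical (Hjort and Pollard, 1993). The vertices of small cubes are used in the proof of Pollard's (1991) convexity lemma.

The closest precedent for our key step is due to Guigues, Juditsky and Nemirovski (2017). They bound the optimal *value* of a convex empirical problem from below by linearizing at the population minimizer. Carmon, Livni and Yehudayoff (2023) use the same tangent plane to study empirical minimizers, and control the remainder on a fine net. What we add is to linearize separately on each cell of a coarse cover, at that cell's own population minimizer. This turns a bound on optimal values into a bound on the location of the minimizer, and no remainder has to be estimated. We have not found this combination in earlier work.

**Our Contributions:**

- We prove Theorem 1 from convexity, a count of cubes, and Hoeffding's inequality for a scalar average. The assumptions, including their numerical constants, are those of the original statement. The complete proof is in Appendices A.1 and A.2.
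- The same argument shows that the norm constraint and the side conditions can be dropped if $\log(Rp/k)$ is replaced by $\log(6p/k)$. It also extends to unbounded features (Corollary 1).

### 1.1 Preliminaries and Notation

A vector is $m$-sparse if it has at most $m$ nonzero entries. For $S\subseteq[p]=\{1,\dots,p\}$, we write $\mathbb R^S$ for the subspace of vectors supported in $S$. The empirical and population excess risks are

$$
\Delta(\mathbf z)=g(\boldsymbol\beta^*+\mathbf z)-g(\boldsymbol\beta^*),
\qquad
D(\mathbf z)=\mathcal L(\boldsymbol\beta^*+\mathbf z)-\mathcal L(\boldsymbol\beta^*).
$$

For a convex loss, both are convex functions that vanish at $\mathbf 0$.

We use the bound $\binom pk\le(ep/k)^k$ and the inequality of Hoeffding (1963) in the following form. If $Z_1,\dots,Z_n$ are i.i.d., with $|Z_i|\le B$ almost surely and $\mathbb EZ_i\ge\mu>0$, then

$$
\mathbb P\Big(\sum_{i=1}^n Z_i\le0\Big)\le\exp\Big(-\frac{n\mu^2}{2B^2}\Big). \tag{2}
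$$

## 2. Statistical Properties: Error Bounds

### 2.1 Assumptions

The four assumptions below are Assumptions 2–5 of Dedieu et al. (2021). Since $k$ is fixed, we shorten their $\kappa(k),\lambda(k),r(k)$ to $\kappa,\lambda,r$.

**Assumption 1 (Loss Function).** *For each $y$, the function $f(\cdot\,;y)$ is non-negative, convex and $L$-Lipschitz.*

We write $\partial f(\cdot\,;y)$ for a choice of subgradient. It necessarily satisfies $|\partial f|\le L$.

**Assumption 2 (Differentiability of the Population Risk).** *The function $\mathcal L$ is of class $C^2$, its only minimizer is $\boldsymbol\beta^*$, and $\nabla\mathcal L(\boldsymbol\beta)=\mathbb E[\partial f(\langle\mathbf x,\boldsymbol\beta\rangle;y)\,\mathbf x]$ for all $\boldsymbol\beta$.*

**Assumption 3 (Restricted Eigenvalue Conditions).** *There are constants $\kappa,\lambda>0$ such that, almost surely, every $2k$-sparse $\mathbf z$ satisfies*

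$$
\mathbf z^T\nabla^2\mathcal L(\boldsymbol\beta^*)\,\mathbf z\ge\kappa\|\mathbf z\|_2^2
\qquad\text{and}\qquad
\frac1n\sum_{i=1}^n\langle\mathbf x_i,\mathbf z\rangle^2\le\lambda\|\mathbf z\|_2^2. \tag{3}
$$

Let $r$ be the largest radius such that

$$
D(\mathbf z)\ge\frac\kappa4\|\mathbf z\|_2^2
\quad\text{for all $2k$-sparse $\mathbf z$ with }\|\mathbf z\|_2\le r. \tag{4}
$$

With each $t>0$ we associate a slope and a radius,

$$
\tau=6L\sqrt{\lambda t/n},\qquad \rho=4\tau/\kappa. \tag{5}
$$

**Assumption 4 (Growth Condition).** *For the given $\delta\in(0,1/2)$ and for $t=k\log(Rp/k)+\log(1/\delta)$, we have $\rho<r$. Moreover,*

$$
\frac kn\log(p/k)\le1
\qquad\text{and}\qquad
7ne\le3L\sqrt\lambda\,p\log(p/k). \tag{6}
$$

### 2.2 Main Result

We begin with a statement about every sparse vector that fits the sample at least as well as $\boldsymbol\beta^*$.

**Proposition 1.** *Let Assumptions 1–3 hold, and let $t>0$ be such that $\rho\le r$. With probability at least*

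$$
1-\binom pk\,32^{2k}\,e^{-9t/2},
$$

*every $k$-sparse $\boldsymbol\beta$ with $g(\boldsymbol\beta)\le g(\boldsymbol\beta^*)$ satisfies $\|\boldsymbol\beta-\boldsymbol\beta^*\|_2<2\rho$.*

The proof, given in Appendix A.1, rests on the choice of the point of tangency. Let $\mathbf a$ minimize $D$ over a cube. The tangent plane of $\Delta$ at $\mathbf a$ lies below $\Delta$. Since $\mathbf a$ is deterministic, the expectation of this plane is the tangent plane of $D$ at $\mathbf a$, which by optimality is at least $D(\mathbf a)$ on the *whole* cube. The cubes may therefore have diameter comparable to the radius of the sphere they cover, so their number does not depend on $n$.

**Theorem 1 (Dedieu, Hazimeh and Mazumder, 2021).** *Let $R\ge1$ and $\delta\in(0,1/2)$, and let Assumptions 1–4 hold. Put $\widetilde\kappa=\max\{1/\kappa,1\}$. With probability at least $1-\delta$, every solution of Problem (1) satisfies*

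$$
\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2^2
\le C\,L^2\lambda\,\widetilde\kappa^2\left(\frac{k\log(Rp/k)}{n}+\frac{\log(1/\delta)}{n}\right),
$$

*where $C$ is a universal constant.*

The original statement leaves $C$ unspecified, and Appendix A.2 gives $C=48^2$. The side conditions (6) are used only when $Rp/k<10$. In that range they make the bound hold for every feasible vector.

The next result is not needed for Theorem 1. It shows that the argument does not depend on the almost sure form of Assumption 3, which forces the features to be bounded.

**Corollary 1.** *Let Assumptions 1 and 2 and the first inequality in (3) hold, and suppose that $\mathbb E\langle\mathbf x,\mathbf z\rangle^2\le\lambda\|\mathbf z\|_2^2$ for all $2k$-sparse $\mathbf z$. Let $\Omega$ be the event that the second inequality in (3) holds for all such $\mathbf z$. Take $\delta\in(0,1)$ and $t=k\log(6p/k)+\log(1/\delta)$, and suppose that $\rho\le r$. With probability at least $1-\delta-\mathbb P(\Omega^c)$, every $k$-sparse $\boldsymbol\beta$ with $g(\boldsymbol\beta)\le g(\boldsymbol\beta^*)$ satisfies*

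$$
\|\boldsymbol\beta-\boldsymbol\beta^*\|_2^2\le\frac{48^2L^2\lambda}{\kappa^2}\cdot\frac{k\log(6p/k)+\log(1/\delta)}{n}.
$$

## 3. Conclusion

The error bound for $\ell_0$-constrained classifiers follows from checking the signs of finitely many tangent planes at finitely many points. It requires neither uniform approximation of the population risk nor restricted strong convexity of the empirical risk. The argument uses the fact that the error vector lies in one of a few low-dimensional subspaces. It would be interesting to find a similarly short proof for the $\ell_1$ and Slope penalties, where the error is only approximately sparse.

## Appendix A. Proofs and Technical Details

### A.1 Proof of Proposition 1

We record two facts about a fixed $2k$-sparse vector $\mathbf z$. First, convexity of $D$ and (4) give

$$
D(\mathbf z)\ \ge\ \frac{\|\mathbf z\|_2}{\rho}\,D\Big(\frac{\rho\,\mathbf z}{\|\mathbf z\|_2}\Big)\ \ge\ \frac{\kappa\rho}{4}\|\mathbf z\|_2=\tau\|\mathbf z\|_2
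\qquad\text{if }\|\mathbf z\|_2\ge\rho. \tag{7}
$$

Second,

$$
|\langle\mathbf x_i,\mathbf z\rangle|\le\sqrt\lambda\,\|\mathbf z\|_2\quad\text{almost surely.} \tag{8}
$$

Indeed, if (8) failed with probability $q>0$, it would fail for all $i$ simultaneously with probability $q^n>0$, contradicting (3).

In Steps 1 and 2, we fix $S\subseteq[p]$ of size $d$, with $1\le d\le2k$, and let $\Sigma_S=\{\mathbf z\in\mathbb R^S:\|\mathbf z\|_2=2\rho\}$.

**Step 1: One cube.** Let $Q\subset\mathbb R^S$ be a closed cube of diameter $\rho$ that meets $\Sigma_S$. Fix a minimizer $\mathbf a$ of $D$ over $Q$. This point is deterministic, and $\|\mathbf a\|_2\ge\rho$. Define the affine functions

$$
Z_i(\mathbf z)=f(\langle\mathbf x_i,\boldsymbol\beta^*+\mathbf a\rangle;y_i)-f(\langle\mathbf x_i,\boldsymbol\beta^*\rangle;y_i)
+\partial f(\langle\mathbf x_i,\boldsymbol\beta^*+\mathbf a\rangle;y_i)\,\langle\mathbf x_i,\mathbf z-\mathbf a\rangle,
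$$

and let $A=\frac1n\sum_iZ_i$. The subgradient inequality gives $\Delta\ge A$ everywhere.

Let $\mathbf v$ be a vertex of $Q$. Optimality of $\mathbf a$ gives $\langle\nabla D(\mathbf a),\mathbf v-\mathbf a\rangle\ge0$. Hence, by Assumption 2 and (7),

$$
\mathbb EZ_i(\mathbf v)=D(\mathbf a)+\langle\nabla D(\mathbf a),\mathbf v-\mathbf a\rangle\ \ge\ \tau\|\mathbf a\|_2=:\mu.
$$

Since $\|\mathbf v-\mathbf a\|_2\le\rho\le\|\mathbf a\|_2$, Assumption 1 and (8) give, almost surely,

$$
|Z_i(\mathbf v)|\le L|\langle\mathbf x_i,\mathbf a\rangle|+L|\langle\mathbf x_i,\mathbf v-\mathbf a\rangle|\le2L\sqrt\lambda\,\|\mathbf a\|_2=:B. \tag{9}
$$

By (2) and (5),

$$
\mathbb P\big(A(\mathbf v)\le0\big)\le\exp\Big(-\frac{n\tau^2}{8L^2\lambda}\Big)=e^{-9t/2}. \tag{10}
$$

An affine function that is positive at the $2^d$ vertices of $Q$ is positive on $Q$. Thus $\Delta>0$ on $Q$, except with probability at most $2^de^{-9t/2}$.

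**Step 2: Counting cubes.** Tile $\mathbb R^S$ by the cubes $\frac{\rho}{\sqrt d}(\mathbf m+[0,1]^d)$, $\mathbf m\in\mathbb Z^d$, each of diameter $\rho$. If a cube in the non-negative orthant contains a point $\mathbf z\in\Sigma_S$, then $\mathbf m\ge\mathbf 0$ and

$$
\sum_jm_j\le\frac{\sqrt d}{\rho}\|\mathbf z\|_1\le\frac d\rho\|\mathbf z\|_2=2d.
$$

There are $\binom{3d}{d}\le8^d$ non-negative integer vectors with this property. By symmetry among the $2^d$ orthants, at most $16^d$ cubes meet $\Sigma_S$. Step 1 now shows that $\Delta>0$ on $\Sigma_S$, except with probability at most $32^de^{-9t/2}$.

**Step 3: All supports.** Apply Step 2 to $S=T\cup\operatorname{Supp}(\boldsymbol\beta^*)$ for every $T\subseteq[p]$ of size $k$. Except with probability at most $\binom pk32^{2k}e^{-9t/2}$, the function $\Delta$ is positive on all the resulting spheres.

On this event, let $\boldsymbol\beta$ be $k$-sparse with $g(\boldsymbol\beta)\le g(\boldsymbol\beta^*)$. Then $\mathbf h=\boldsymbol\beta-\boldsymbol\beta^*$ lies in one of these subspaces $\mathbb R^S$, and $\Delta(\mathbf h)\le0=\Delta(\mathbf 0)$. By convexity, $\Delta\le0$ on the segment from $\mathbf 0$ to $\mathbf h$. The segment therefore misses $\Sigma_S$, which means that $\|\mathbf h\|_2<2\rho$. ∎

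### A.2 Proof of Theorem 1

Take $t=k\log(Rp/k)+\log(1/\delta)$. By (5), it suffices to show that $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2\le8\widetilde\kappa\tau$ with probability at least $1-\delta$.

**Case 1** ($Rp/k\ge10$). Since $32^2e<10^{7/2}$ and $R\ge1$,

$$
\binom pk32^{2k}e^{-9t/2}\le\Big(\frac{32^2e\,p}{k}\Big)^ke^{-9t/2}\le\Big(\frac{Rp}{k}\Big)^{9k/2}e^{-9t/2}=\delta^{9/2}\le\delta.
$$

The vector $\boldsymbol\beta^*$ is feasible for (1), so $g(\hat{\boldsymbol\beta})\le g(\boldsymbol\beta^*)$. Proposition 1 gives $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2<2\rho=8\tau/\kappa$ with probability at least $1-\delta$.

**Case 2** ($Rp/k<10$). Put $u=(k/n)\log(p/k)$. The conditions (6) say that $u\le1$ and $14ek/p\le6L\sqrt\lambda\,u$. Hence, deterministically,

$$
\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_2\le3R<\frac{30k}{p}<\frac{14ek}{p}\le6L\sqrt\lambda\,u\le6L\sqrt{\lambda u}\le\tau.
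$$

This completes the proof. ∎

### A.3 Proof of Corollary 1

Appendix A.1 uses the almost sure bound only to obtain (10). We show instead that $\mathbb P(\{A(\mathbf v)\le0\}\cap\Omega)\le e^{-9t/2}$.

Keep $\mu$ and $B$ as in Step 1, and write $Z_i=Z_i(\mathbf v)$. The first inequality in (9) and Minkowski's inequality give $\mathbb EZ_i^2\le B^2$. They also give $\sum_iZ_i^2\le nB^2$ on $\Omega$.

We use an elementary inequality from Delyon (2009):

$$
e^{w-w^2/6}\le1+w+w^2/3\qquad(w\in\mathbb R).
$$

It holds because $\log(1+w+w^2/3)-w+w^2/6$ vanishes at $0$ and has derivative $w^3/(9+9w+3w^2)$, which has the sign of $w$. Taking $w=-\theta Z_i$ with $\theta=\mu/B^2$, independence yields

$$
\mathbb E\exp\Big(-\theta\sum_iZ_i-\frac{\theta^2}{6}\sum_iZ_i^2\Big)\le\exp\Big(-n\theta\mu+\frac{n\theta^2B^2}{3}\Big).
$$

On $\{A(\mathbf v)\le0\}\cap\Omega$, the exponent on the left is at least $-n\theta^2B^2/6$. By Markov's inequality, this event has probability at most

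$$
\exp\Big(-n\theta\mu+\frac{n\theta^2B^2}{2}\Big)=\exp\Big(-\frac{n\mu^2}{2B^2}\Big)=e^{-9t/2}.
$$

Taking the union bounds of Appendix A.1 within $\Omega$, we find that the conclusion of Proposition 1 fails with probability at most $\mathbb P(\Omega^c)+\binom pk32^{2k}e^{-9t/2}$. Since $32^2e<6^{9/2}$, the second term is at most $(6p/k)^{9k/2}e^{-9t/2}=\delta^{9/2}\le\delta$. ∎
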